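\documentclass[12pt,reqno]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{example}{Example}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cP}{\mathcal P}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Reciprocal Learning Beyond Contraction]{Reciprocal Learning Beyond Contraction:\\ A Square-Root Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Reciprocal learning alternates between fitting a model and letting the fit change the training sample. Rodemann, Jansen and Schollmeyer proved that it converges if the data respond with a Lipschitz constant $L<(1+\kappa)^{-1}$, where $\kappa$ is the condition number of the loss. We show that algorithms which exchange their data gradually can tolerate much stronger feedback. If the long-run gradient field is conservative, as it always is for a scalar parameter, the threshold rises to $(1+\sqrt\kappa)^{-1}$: every run approaches the fixed points, and the rate is linear at nondegenerate limits. This constant is exact for every $\kappa\ge3+2\sqrt2$, and conservative fields are the only ones for which it is valid. For arbitrary fields we prove a one-sided criterion that contains the original theorem. Both results extend to greedy algorithms and to finite random samples.
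\end{abstract}

\maketitle

\section{Introduction}

A growing share of training data is chosen, labeled or discarded by the model that is trained on it. Self-training keeps the points that the current fit labels with confidence, and active learning asks about those on which it is unsure. Both are often told to avoid what the sample already contains. New data then depend on the model \emph{and} on the old data.

Rodemann, Jansen and Schollmeyer \cite{RJS} gather such methods under the name \emph{reciprocal learning}. Suppose that the loss is $\gamma$-strongly convex with $\beta$-Lipschitz gradients, and put $\kappa=\beta/\gamma$. Their main result \cite[Theorem 3]{RJS} gives linear convergence of model and sample when the new sample is an $L$-Lipschitz function of both and
\begin{equation}\label{eq:old}
L<\frac1{1+\kappa}.
\end{equation}
Brown, Hod and Kalemaj \cite{BHK} found the same threshold in stateful performative prediction. Both proofs show that the iteration contracts. To our knowledge, contraction is still the best available guarantee for plain retraining with a general sample-dependent rule.

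The bound \eqref{eq:old} is tight if the whole sample is replaced at once. The algorithms that motivate reciprocal learning, however, exchange a few points at a time. How much feedback can they tolerate? Some structure will be needed, since finding a fixed point becomes PPAD-hard just beyond the contraction regime \cite{ACPSY}.

Our starting point is that a gradually changing sample lags behind the model. It stores the model's recent movements and feeds them back, like the momentum term of a gradient method. We show that the effective momentum coefficient is at most $\kappa L^2/(1-L)^2$. It is below one exactly when
\begin{equation}\label{eq:new}
L<\frac1{1+\sqrt\kappa}.
\end{equation}
Apart from momentum, the model is moved by the \emph{drift}, which is the gradient of the risk on the data that a frozen model would eventually collect.

Our main result is that \eqref{eq:new} replaces \eqref{eq:old} whenever the drift is conservative and the exchange is slow enough (Theorem~\ref{th:main}). For a scalar parameter the first requirement is automatic. The constant in \eqref{eq:new} cannot be improved for any $\kappa\ge3+2\sqrt2$ (Theorem~\ref{th:sharp}), and the result fails for every Lipschitz drift that is not conservative (Theorem~\ref{th:necessary}). For general drifts we give a sharp one-sided criterion, of which \eqref{eq:old} is the worst case (Theorem~\ref{th:onesided}). Its threshold is also of order $\kappa^{-1/2}$ when the feedback does not reinforce itself. Both criteria cover greedy algorithms, which never remove data, and both survive the noise of drawing single points (Theorem~\ref{th:sampled}).

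\section{Gradual reciprocal learning}\label{sec:setup}

Let $\cZ\subset\R^k$ be a compact set of data points and $\Theta\subset\R^d$ a compact convex set with nonempty interior. Let $\cP$ be a closed convex set of probability measures on $\cZ$, by default all of them. We write $|\cdot|$ for the Euclidean norm and $\|P-Q\|$ for the Wasserstein-1 distance, which is a norm of $P-Q$ by Kantorovich--Rubinstein duality. For a loss $\ell$, the risk and its minimizer are
\[
F_P(\theta)=\int\ell(z,\theta)\,P(dz),\qquad G(P)=\argmin_{\theta\in\Theta}F_P(\theta).
\]
A \emph{selection rule} $D:\Theta\times\cP\to\cP$ gives the law of new data. A loss together with a selection rule is a \emph{learner}. The assumptions of Section~\ref{sec:conv} make all objects in this section well defined.

\begin{definition}[Run]\label{def:run}
Let $a_t\in(0,1]$ be exchange rates with $\tau_t:=\sum_{s<t}a_s\to\infty$. A run starts from any $P_0\in\cP$ and satisfies
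\[
\theta_t=G(P_t),\qquad P_{t+1}=(1-a_t)P_t+a_tD(\theta_t,P_t).
\]
\end{definition}

For $a_t=1$ this is the iteration of \cite[Theorem 3]{RJS}, with sample adaption $f_n=D$. The \emph{non-greedy} rate $a_t=1/n$ describes the expected effect of replacing one of $n$ points, chosen uniformly. The \emph{greedy} rate $a_t=1/(n+t+1)$ describes the expected effect of adding one point. We also study the underlying random algorithms.

\begin{definition}[Sampled Run]
Let $\cP$ consist of all probability measures on $\cZ$, and start from $n$ points. In round $t$, let $P_t$ be the empirical distribution of the sample, set $\theta_t=G(P_t)$, and draw $z_t\sim D(\theta_t,P_t)$. A greedy sampled run appends $z_t$. A non-greedy sampled run substitutes it for a uniformly chosen sample point.
\end{definition}

\begin{definition}[Fixed Point and Residual]
A pair $(\theta_c,P_c)$ is a fixed point if $\theta_c=G(P_c)$ and $P_c=D(\theta_c,P_c)$. The residual in round $t$ is $r_t=\|D(\theta_t,P_t)-P_t\|$.
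\end{definition}

Convergence always refers to the pair $(\theta_t,P_t)$. The divergence of greedy algorithms in \cite[Theorem 5]{RJS} comes from counting the sample size as a third coordinate, so it does not conflict with our results. A bound $O(e^{-\mu\tau_t})$ is a linear rate for constant $a_t$ and a polynomial rate $O(t^{-\mu})$ for greedy runs.

\begin{definition}[Drift]
The long-run sample $\Pi_\theta$ is the solution of $\Pi_\theta=D(\theta,\Pi_\theta)$. The drift is the vector field
\[
V(\theta)=\int\nabla_\theta\ell(z,\theta)\,\Pi_\theta(dz).
\]
It is conservative if $V=\nabla\Phi$ for a $C^1$ function $\Phi$ on $\Theta$.
\end{definition}

\section{Examples with conservative drift}\label{sec:examples}

\subsection{One-parameter models}
A learner may tune only a decision threshold, an intercept or a calibration constant.

\begin{example}[Scalar Parameter]
If $d=1$, the drift is continuous and hence conservative, whatever the loss and the selection rule are.
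\end{example}

\subsection{Self-training with data regularization}
Let $\cZ$ be a finite set of feature--label pairs. Let $H$ be a symmetric function on $\cZ\times\cZ$ that measures redundancy, for instance by comparing features or class labels.

\begin{example}[Loss-Based Selection]\label{ex:gibbs}
For $\lambda\ne0$, let
\[
D(\theta,P)(z)\propto\exp\Big(\lambda\ell(z,\theta)-\sum_{z'}H(z,z')P(z')\Big).
\]
\end{example}

For the ridge-penalized log loss and $\lambda<-1$, this rule prefers confidently classified points and gives them sharpened pseudo-labels. For $\lambda>0$ it mines hard examples from a labeled pool. To find a potential, maximize
\[
\lambda F_P(\theta)-\tfrac12\sum_{z,z'}H(z,z')P(z)P(z')-\sum_zP(z)\log P(z)
\]
over $P$. Any maximizer has full support, and its first-order condition reads $P=D(\theta,P)$. So $\Pi_\theta$ is the only maximizer. By Danskin's theorem the maximal value has gradient $\lambda V(\theta)$.

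\subsection{Amending strategies}
Some algorithms revisit their earlier decisions. Give each point of a pool $x_1,\dots,x_N$ a status $y\in\{0,1,\text{unused}\}$, and let $\cP$ consist of the laws of $(x,y)$ with uniform first marginal. The loss is $l(y,\ip x\theta)+\frac\gamma2|\theta|^2$, where $l$ is convex in the score and vanishes for unused points.

\begin{example}[Amending]\label{ex:amend}
The rule $D(\theta,P)$ updates the status of each $x_i$ by a Markov matrix that depends on $i$ and on the score $\ip{x_i}\theta$.
\end{example}

Such a rule can add, relabel and remove points, and $a_t$ is the fraction of the pool under review. If $\pi_i(\cdot\mid s)$ is the stationary law at score $s$, then
\[
\Phi(\theta)=\frac\gamma2|\theta|^2+\frac1N\sum_i\int_0^{\ip{x_i}\theta}\sum_y\pi_i(y\mid s)\,\partial_sl(y,s)\,ds
\]
is a potential. Integrating along the score in this way is an idea from the study of uncertainty sampling \cite{ML,LL}.

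\section{Convergence of reciprocal learning: the sample acts as momentum}\label{sec:conv}

The following assumptions hold throughout. They require no Lipschitz bound on the gradient in $\theta$.

\begin{assumption}[Smoothness in the Data]
The loss and its gradient $\nabla_\theta\ell$ are continuous, and $\nabla_\theta\ell(z,\theta)$ is $\beta$-Lipschitz in $z$.
\end{assumption}

\begin{assumption}[Strong Convexity]
For every $P\in\cP$, the risk $F_P$ is $\gamma$-strongly convex, with $\gamma>0$. We put $\kappa=\beta/\gamma$.
\end{assumption}

\begin{assumption}[Lipschitz Selection]
There are $L>0$ and $S\in[0,1)$ with
\[
\|D(\theta,P)-D(\theta',P')\|\le L|\theta-\theta'|+S\|P-P'\|.
\]
\end{assumption}

The single constant of \cite{RJS,BHK} is the case $S=L$. With two constants, their argument gives the \emph{contraction condition} $\kappa L+S<1$ at every exchange rate. This is the baseline that we improve. Our central quantity is the \emph{momentum index}
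\[
m=\frac{\kappa LS}{(1-S)^2}.
\]
For $S=L$, the inequality $m<1$ is \eqref{eq:new}. For $S=0$ it holds for every $L$.

Each of our convergence results uses one of two conditions.

\begin{condition}[Self-Reinforcement at Most $\rho$]\label{cond:one}
For a fixed point $(\theta_c,P_c)$, a number $\rho\in[0,\kappa L]$ and all $\theta\in\Theta$,
\[
\ip{\nabla F_{P_c}(\theta_c)-\nabla F_{D(\theta,P_c)}(\theta_c)}{\theta-\theta_c}\le\gamma\rho\,|\theta-\theta_c|^2 .
\]
\end{condition}

\begin{condition}[Conservative Drift]\label{cond:pot}
The drift is conservative, with potential $\Phi$.
\end{condition}

Condition~\ref{cond:one} counts only the part of the feedback that pulls the model further in the direction of its displacement. It always holds with $\rho=\kappa L$. This follows from Lemma~\ref{lem:basic} below, with the fixed point supplied by Brouwer's theorem for $\theta\mapsto G(\Pi_\theta)$.

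To handle sampling noise, we state the lemmas for \emph{runs with errors $\eps_t$}. In such a run, $D(\theta_t,P_t)$ in Definition~\ref{def:run} is replaced by some $Q_t\in\cP$ with $\|Q_t-D(\theta_t,P_t)\|\le\eps_t$. The first lemma is standard, see \cite{PZMH,BHK}.

\begin{lemma}[Sensitivity]\label{lem:basic}
For all $\theta,\theta'\in\Theta$ and $P,Q\in\cP$,
\begin{gather}
|\nabla F_P(\theta)-\nabla F_Q(\theta)|\le\beta\|P-Q\|,\qquad|G(P)-G(Q)|\le\kappa\|P-Q\|,\label{eq:erm}\\
\|\Pi_\theta-\Pi_{\theta'}\|\le\frac{L|\theta-\theta'|}{1-S},\qquad\|P-\Pi_\theta\|\le\frac{\|D(\theta,P)-P\|}{1-S}.\label{eq:long}
\end{gather}
Along a run with errors,
\begin{equation}\label{eq:track}
\|P_{t+1}-\Pi_\theta\|\le\big(1-(1-S)a_t\big)\|P_t-\Pi_\theta\|+a_t\big(L|\theta_t-\theta|+\eps_t\big).
\end{equation}
In particular, an exact run converges to a fixed point as soon as $\theta_t$ converges.
\end{lemma}

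The next two lemmas provide one Lyapunov function for each condition. The first measures how badly the fixed model fits the current sample.

\begin{lemma}[Excess Risk Decreases]\label{lem:excess}
Assume Condition~\ref{cond:one}, and let $a\in(0,1]$ satisfy
\begin{equation}\label{eq:onesided}
\sqrt{(1-a)^2+2a(1-a)\rho+a^2\kappa^2L^2}+\frac{a\kappa LS}{1-S}<1 .
\end{equation}
Put $e_t=\big(2(F_{P_t}(\theta_c)-F_{P_t}(\theta_t))/\gamma\big)^{1/2}$, so that $e_t\ge|\theta_t-\theta_c|$. There are $K,C>0$ and $\mu\in(0,1)$ such that $M_t=\max\{e_t,\|P_t-P_c\|/K\}$ satisfies
\[
M_{t+1}\le(1-\mu a_t)M_t+Ca_t\eps_t\qquad\text{whenever }a_t\le a .
\]
\end{lemma}

The second is a potential energy plus a kinetic energy stored in the sample.

\begin{lemma}[Energy Decreases]\label{lem:energy}
Let $\Phi$ be a $C^1$ function with $|V-\nabla\Phi|\le\omega$ on $\Theta$, and let $a\in(0,1]$ satisfy
\begin{equation}\label{eq:main}
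\sigma:=1-m-h>0,\qquad\text{where }h=\frac a2\Big(1+\frac{\kappa L}{1-S}\Big).
\end{equation}
Put
\[
v_t=\frac{|\theta_{t+1}-\theta_t|}{a_t},\qquad x_t=\frac{1-S}L\,r_t,\qquad E_t=\frac{\Phi(\theta_t)}\gamma+\frac{1-h}{2(1-S)}\,x_t^2 .
\]
There is a constant $C$, depending only on $\gamma,\kappa,L,\sigma$, such that
\[
E_{t+1}-E_t\le-\sigma a_t\Big(\frac{x_t^2}2+\frac{v_t^2}4\Big)+Ca_t(\eps_t^2+\omega^2)\qquad\text{whenever }a_t\le a .
\]
\end{lemma}

All proofs are in Appendix~\ref{app}. We begin with the result that contains \cite[Theorem 3]{RJS}.

\begin{theorem}[One-Sided Criterion]\label{th:onesided}
Assume Condition~\ref{cond:one} and \eqref{eq:onesided}. There are $C,\mu>0$ such that every run with $a_t\le a$ satisfies
\[
|\theta_t-\theta_c|+\|P_t-P_c\|\le Ce^{-\mu\tau_t}.
\]
Inequality \eqref{eq:onesided} holds for all small $a$ if
\begin{equation}\label{eq:slow}
\rho+\frac{\kappa LS}{1-S}<1 .
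\end{equation}
\end{theorem}

For the worst case $\rho=\kappa L$ and $S=L$, inequality \eqref{eq:onesided} is exactly \eqref{eq:old}, at $a=1$ and at every other rate. For $\rho=0$ and $S=L$, inequality \eqref{eq:slow} only asks that $\kappa L^2<1-L$.

Strong self-reinforcement, as in self-training, can create several fixed points. No contraction argument can then apply, and we turn to the energy. Let $N_\Theta(\theta)$ be the normal cone of $\Theta$. We say that $\Phi$ has \emph{{\L}ojasiewicz exponent} $\vartheta\in[\frac12,1)$ at $\theta_c$ if, for some $C$ and all $\theta\in\Theta$ near $\theta_c$,
\[
|\Phi(\theta)-\Phi(\theta_c)|^\vartheta\le C\dist\big(-V(\theta),N_\Theta(\theta)\big).
\]
Such an exponent exists if $\Phi$ is real analytic near $\Theta$ and $\Theta$ is a ball or a polytope \cite[Theorem 3.1]{BDL}. By Taylor expansion, $\vartheta=\frac12$ works at any interior zero of $V$ with an invertible Jacobian. We write $\osc$ for maximum minus minimum.

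\begin{theorem}[Square-Root Threshold]\label{th:main}
Assume Condition~\ref{cond:pot} and $m<1$, and let $a$ satisfy \eqref{eq:main}. Every run with $a_t\le a$ has the following properties.
\begin{enumerate}
\item[(i)] The residual tends to zero, every limit point is a fixed point, and
\[
\sum_{t\ge0}a_tr_t^2\le\frac1\sigma\Big(\frac{2L^2\osc\Phi}{\gamma(1-S)^2}+\frac{r_0^2}{1-S}\Big).
\]
\item[(ii)] The run converges to a single fixed point $(\theta_c,P_c)$ if $d=1$, or if there are at most countably many fixed points, or if $\Phi$ has a {\L}ojasiewicz exponent at some limit point of $(\theta_t)$.
\item[(iii)] If that exponent is $\frac12$, then $|\theta_t-\theta_c|+\|P_t-P_c\|=O(e^{-\mu\tau_t})$ for some $\mu>0$.
\end{enumerate}
\end{theorem}

The proof rests on two estimates. The scaled residual $x_t$ is dominated by an exponential average of the past speeds $v_s$. In a step, $\Phi/\gamma$ loses about $a_tv_t^2$ and regains at most $a_tmx_tv_t$. The losses prevail if $m<1$.

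For non-greedy runs, \eqref{eq:main} is an explicit lower bound on the sample size:
\begin{equation}\label{eq:n}
n>\frac{1+\kappa L/(1-S)}{2(1-m)}.
\end{equation}
Part (i) then bounds the number of rounds with $r_t>\delta$ by $O(n/\delta^2)$. Greedy rates eventually fall below any $a$, so for them the asymptotic conclusions need only \eqref{eq:slow} or $m<1$, respectively. They remain true when single points are drawn at random.

\begin{theorem}[Finite Samples]\label{th:sampled}
\leavevmode
\begin{enumerate}
\item[(i)] Consider a greedy sampled run. Under Condition~\ref{cond:one} and \eqref{eq:slow}, it converges almost surely to $(\theta_c,P_c)$ at a polynomial rate. Under Condition~\ref{cond:pot} and $m<1$, almost surely $r_t\to0$ and parts (ii) and (iii) of Theorem~\ref{th:main} hold.
\item[(ii)] Consider a non-greedy sampled run with $n\ge1/a$. Under the hypotheses of Theorem~\ref{th:onesided} and Theorem~\ref{th:main}, respectively,
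\begin{align*}
\E\big[|\theta_t-\theta_c|+\|P_t-P_c\|\big]&\le C\big(e^{-\mu t/n}+n^{-1/(k+2)}\big),\\
\frac1T\sum_{t<T}\E\,r_t^2&\le C\Big(\frac nT+n^{-2/(k+2)}\Big).
\end{align*}
The constants do not depend on $n$, $t$ or $T$.
\end{enumerate}
\end{theorem}

Two negative results complete the picture. The first concerns the constants.

\begin{theorem}[The Thresholds Are Sharp]\label{th:sharp}
Let $\kappa\ge1$, $L>0$ and $S\in[0,1)$. In each of the following cases there is a learner with these constants, a scalar parameter and three possible data points that behaves as stated.
\begin{enumerate}
\item[(i)] If $m>1$ and $\kappa L+S>2$, the fixed point is unique, but $\theta_t$ fails to converge in every run with $P_0\ne P_c$ and $a_t<(1+\kappa L+S)^{-1}$. This covers all $S=L\in\big((1+\sqrt\kappa)^{-1},1\big)$ when $\kappa\ge3+2\sqrt2$.
\item[(ii)] If $S=0$ and $a\in(0,1]$ violates \eqref{eq:main}, some run with $a_t=a$ has period two.
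\item[(iii)] If $\rho\in[0,\kappa L]$ violates \eqref{eq:slow}, then Condition~\ref{cond:one} holds, but there is a second fixed point. The conclusion of Theorem~\ref{th:onesided} thus fails for all exchange rates.
\end{enumerate}
\end{theorem}

The second applies to each drift separately.

\begin{theorem}[The Drift Must Be Conservative]\label{th:necessary}
Let $d\ge2$ and let $V:\Theta\to\R^d$ be Lipschitz. Let $m_0>1$, or let $m_0=1$ if $V$ is not conservative. Then there is a learner with drift $V$, a quadratic loss, $S=L$ and $m<m_0$, together with a start $P_0$, such that $\inf_tr_t>0$ for all exchange rates.
\end{theorem}

Theorems~\ref{th:main} and~\ref{th:necessary} give a characterization. A Lipschitz field $V$ is conservative if and only if the residual tends to zero in all greedy runs of all learners that have drift $V$ and satisfy \eqref{eq:new}.

\section{Which algorithms converge beyond contraction?}

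For a scalar parameter, the improvement needs no structural hypothesis.

\begin{cor}[Scalar Parameter]\label{cor:scalar}
Let $d=1$ and $S=L<(1+\sqrt\kappa)^{-1}$. Then all greedy runs converge, greedy sampled runs converge almost surely, and non-greedy runs converge under \eqref{eq:n}.
\end{cor}

For $\kappa=100$, the threshold moves from $1/101$ to $1/11$. At $L=0.08$, eight times the old threshold, a sample size of $20$ already satisfies \eqref{eq:n}.

In the other two examples we place the finitely many data points at mutual distance one. Then $\|\cdot\|$ is the total variation distance, and $\beta=\max_{z,z',\theta}|\nabla_\theta\ell(z,\theta)-\nabla_\theta\ell(z',\theta)|$. We let $\Theta$ be a ball and the loss real analytic in $\theta\in\R^d$, as in ridge logistic regression.

\begin{cor}[Loss-Based Selection]\label{cor:gibbs}
In Example~\ref{ex:gibbs}, let $0\le H\le2S$ with $S<1$. The conclusions of Corollary~\ref{cor:scalar} hold in every dimension, with $L=|\lambda|\beta/4$ in \eqref{eq:n}, if
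\[
|\lambda|\beta^2S<4\gamma(1-S)^2 .
\]
\end{cor}

With the same constants, contraction requires $|\lambda|\beta^2<4\gamma(1-S)$. For $S<\frac12$, the admissible range of $\lambda$ thus grows by the factor $(1-S)/S$. Without the redundancy term it is unlimited.

\begin{cor}[Amending]\label{cor:amend}
In Example~\ref{ex:amend}, let the Markov matrices be analytic in the score, and let any two rows of one matrix be within total variation distance $S<1$. If $a$ satisfies \eqref{eq:main}, every run with $a_t\le a$ converges.
\end{cor}

\section{Discussion of the hypotheses}

\subsection{Gradual exchange}
For $a_t=1$, the bound \eqref{eq:old} is tight even when $d=1$. Take $\cZ=[-1,1]$, $\Theta=[-\kappa,\kappa]$ and $\ell=\theta^2/2-\kappa\theta z$. Let $D(\theta,P)$ be the point mass at $-L(\theta+\E_Pz)$ with $L=(1+\kappa)^{-1}$. Then $\theta_{t+1}=-\theta_t$. This also shows that the inequality in \cite[Theorem 3]{RJS} has to be strict, as it is in the proof given there.

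On the other hand, that theorem cannot be applied directly to the one-point exchange $f_n=(1-\frac1n)P+\frac1nD$. This map has Lipschitz constant at least $1-(1+S)/n$, which exceeds $\frac12$ for $n\ge4$. The assumptions of \cite{RJS} imply $\kappa\ge1$, so \eqref{eq:old} fails. For this reason we compare conditions on $D$.

\subsection{Nearly conservative drift}
Small violations of Condition~\ref{cond:pot} have small effects. If $V$ is within $\omega$ of a gradient field and \eqref{eq:main} holds, then summing Lemma~\ref{lem:energy} gives
\[
\limsup_{T\to\infty}\ \frac1{\tau_T}\sum_{t<T}a_tr_t^2\le C\omega^2 .
\]

\subsection{Nondegeneracy}
Adding $\ip c\theta$ to the loss while keeping $D$ replaces $V$ by $V+c$. If $V$ is $C^1$, Sard's theorem shows that for almost every $c$ all interior zeros have an invertible Jacobian. For interior limits, the rate in Theorem~\ref{th:main}(iii) is therefore the generic one.

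\section{Related work}

\subsection{Reciprocal learning and performative prediction}
The closest results are \cite[Theorem 3]{RJS} and the main theorem of \cite{BHK}. Both extend the condition $\kappa L<1$ of Perdomo et al.\ \cite{PZMH}, which is the case $S=0$, $a_t=1$. The long-run distribution $\Pi_\theta$ appears in \cite{BHK}, as does geometric mixing for $S=0$. Khorsandi et al.\ \cite{KGMLG} reuse earlier data sets and gain a factor $2/\sqrt3$ in a stateless model with $\chi^2$-sensitivity. Condition~\ref{cond:one} is in the spirit of the monotonicity assumptions of Narang et al.\ \cite{NFDFR}. Generalization bounds for reciprocal learning are developed in \cite{RB}.

\subsection{Strong feedback}
Anagnostides et al.\ \cite{ACPSY} prove the hardness result quoted in the introduction. Farina and Perdomo \cite{FP1,FP2} avoid sensitivity assumptions by computing stable \emph{mixtures} of models, and they obtain a single model when $\kappa L\le1$. Hardt \cite{Hardt} treats arbitrarily strong feedback for affine retraining maps, using regularization or normalization. Our results concern the last iterate of unmodified retraining, with nonlinear rules that depend on the sample.

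\subsection{Potentials}
Mussmann and Liang \cite{ML} show that uncertainty sampling with retraining is a preconditioned gradient method on a smoothed zero-one loss. Liu and Li \cite{LL} derive equivalent losses for other uncertainty measures. The convergence of fictitious play in games with identical interests \cite{MS} is an older instance of the same principle. In these works new data do not depend on the old sample once the current decision is known, which corresponds to $m=0$. Oscillations caused by delay in gradient-like networks were studied in \cite{MW}.

\subsection{Inertial methods}
Sums of potential and kinetic energy are the usual Lyapunov functions for the heavy ball method \cite{Polyak,OCBP}. The finite-length argument in Theorem~\ref{th:main}(ii) follows \cite{ABS}. The quadratic bound in Lemma~\ref{lem:excess} is modeled on the analysis of dual averaging \cite{Nesterov}. Subtracting the averaged noise, as we do for Theorem~\ref{th:sampled}, is a device also used in \cite{BC}.

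\section{Discussion}

\subsection{Summary}
For gradual reciprocal learning with conservative drift, the momentum index decides convergence in the worst case. This replaces $\kappa$ by $\sqrt\kappa$ in the known threshold. For other drifts, the known threshold is the worst case of a sharp one-sided criterion.

\subsection{Limitations}
We do not settle the case $m=1$, nor whether \eqref{eq:new} is optimal for $\kappa<3+2\sqrt2$. The sample size in \eqref{eq:n} is shown to be optimal only for $S=0$, and the exponents in Theorem~\ref{th:sampled} are not optimized. In Theorem~\ref{th:main}, the limit and the constants of the linear rate may depend on the start.

\subsection{Future work}
Theorem~\ref{th:necessary} assigns to every non-conservative field a critical momentum index below one, and it would be useful to compute it. It is also open which of several fixed points a sampled run is likely to reach.

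\appendix
\section{Proofs}\label{app}

The letters $C,c,\mu$ denote positive constants that may change from line to line. We use the following fact, which is checked by induction. If $y_t\ge0$, $\zeta\in(0,1]$ and $\mu'=\min\{\mu,\zeta/2\}$, then
\begin{equation}\label{eq:rec}
y_{t+1}\le(1-\zeta a_t)y_t+Ca_te^{-\mu\tau_t}\ \text{ for all large }t\quad\Longrightarrow\quad y_t=O(e^{-\mu'\tau_t}).
\end{equation}

\subsection{Proof of Lemma~\ref{lem:basic}}
The first bound in \eqref{eq:erm} is Kantorovich--Rubinstein duality, applied to $\ip{\nabla_\theta\ell(\cdot,\theta)}e$ for unit vectors $e$. For $\theta=G(P)$ and $\theta'=G(Q)$, strong convexity and the two optimality conditions give
\[
\gamma|\theta'-\theta|^2\le\ip{\nabla F_P(\theta')-\nabla F_P(\theta)}{\theta'-\theta}\le\ip{\nabla F_P(\theta')-\nabla F_Q(\theta')}{\theta'-\theta},
\]
which yields the second bound. The long-run sample exists and is unique by Banach's theorem. The bounds \eqref{eq:long} follow from
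\[
\|\Pi_\theta-\Pi_{\theta'}\|\le L|\theta-\theta'|+S\|\Pi_\theta-\Pi_{\theta'}\|,\qquad\|P-\Pi_\theta\|\le\|P-D(\theta,P)\|+S\|P-\Pi_\theta\|.
\]
Inequality \eqref{eq:track} follows from $\|Q_t-\Pi_\theta\|\le\eps_t+L|\theta_t-\theta|+S\|P_t-\Pi_\theta\|$. If $\eps_t=0$ and $\theta_t\to\theta$, it gives $P_t\to\Pi_\theta$, because $\tau_t\to\infty$. Then $\theta=G(\Pi_\theta)$ by continuity.\qed

\subsection{Proof of Lemma~\ref{lem:excess}}
Let $q(\alpha)$ be the square root in \eqref{eq:onesided} with $\alpha$ in place of $a$. It is the Euclidean norm of $(1-\alpha+\alpha\rho,\ \alpha\sqrt{\kappa^2L^2-\rho^2})$. So $q$ is convex, $q(0)=1$ and $q(\alpha)\ge1-\alpha$. Choose $K>L/(1-S)$ such that $j=\kappa SK$ satisfies $q(a)+aj<1$. By convexity there is $c>0$ with
\[
q(\alpha)+\alpha j\le1-c\alpha\qquad(0\le\alpha\le a).
\]

Fix $t$ and write $\alpha=a_t$, $q=q(\alpha)$, $u=\theta_t-\theta_c$ and
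\[
\xi=\gamma^{-1}\big(\nabla F_{P_c}(\theta_c)-\nabla F_{Q_t}(\theta_c)\big).
\]
Let $w=\theta_{t+1}-\theta_c$. Strong convexity, the optimality of $\theta_t$, and $\ip{\nabla F_{P_c}(\theta_c)}w\ge0$ give
\begin{align*}
\tfrac2\gamma\big(F_{P_t}(\theta_c)-F_{P_t}(\theta_{t+1})\big)&\le e_t^2-|w-u|^2,\\
\tfrac2\gamma\big(F_{Q_t}(\theta_c)-F_{Q_t}(\theta_{t+1})\big)&\le2\ip\xi w-|w|^2 .
\end{align*}
Average these with weights $1-\alpha$ and $\alpha$, and maximize the right side over $w\in\R^d$. This yields
\begin{equation}\label{eq:quad}
e_{t+1}^2\le(1-\alpha)(e_t^2-|u|^2)+|(1-\alpha)u+\alpha\xi|^2 .
\end{equation}
Define $\xi_0$ like $\xi$, with $D(\theta_t,P_c)$ in place of $Q_t$. Then $\ip{\xi_0}u\le\rho|u|^2$ by Condition~\ref{cond:one}. By \eqref{eq:erm}, $|\xi_0|\le\kappa L|u|$ and $|\xi-\xi_0|\le jM_t+\kappa\eps_t$. Hence
\[
|(1-\alpha)u+\alpha\xi|\le q|u|+\alpha jM_t+\alpha\kappa\eps_t .
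\]
Since $q+\alpha j\le1$, Cauchy--Schwarz gives $(q|u|+\alpha jM_t)^2\le q|u|^2+\alpha jM_t^2$. With $q\ge1-\alpha$ and $|u|\le M_t$ we obtain
\[
(1-\alpha)(M_t^2-|u|^2)+(q|u|+\alpha jM_t)^2\le(q+\alpha j)M_t^2 .
\]
So \eqref{eq:quad} and the triangle inequality in $\R^2$ give $e_{t+1}\le(1-c\alpha/2)M_t+\alpha\kappa\eps_t$. Finally, \eqref{eq:track} with $\Pi_{\theta_c}=P_c$ gives
\[
\|P_{t+1}-P_c\|/K\le\big(1-\alpha(1-S-L/K)\big)M_t+\alpha\eps_t/K ,
\]
and $1-S-L/K>0$.\qed

\subsection{Proof of Lemma~\ref{lem:energy}}
Write $\alpha=a_t$, $\Delta=\theta_{t+1}-\theta_t$ and $D_t=D(\theta_t,P_t)$, and drop the index $t$ from $r,x,v,\eps$.

\emph{Step 1: the residual.} We have
\[
D_{t+1}-P_{t+1}=(D_{t+1}-D_t)+(1-\alpha)(D_t-P_t)+\alpha(D_t-Q_t)
\]
and $\|D_{t+1}-D_t\|\le L\alpha v+S\alpha(r+\eps)$. Thus $r_{t+1}\le(1-(1-S)\alpha)r+\alpha(Lv+2\eps)$, that is,
\[
x_{t+1}\le\big(1-(1-S)\alpha\big)x+(1-S)\alpha\,(v+2\eps/L).
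\]
By convexity of the square,
\begin{equation}\label{eq:kin}
x_{t+1}^2-x^2\le(1-S)\alpha\big((v+2\eps/L)^2-x^2\big).
\end{equation}

\emph{Step 2: the potential.} Optimality of $\theta_t$ and strong convexity give $\ip{\nabla F_{P_t}(\theta_{t+1})}\Delta\ge\gamma|\Delta|^2$. Optimality of $\theta_{t+1}$ gives $\ip{\nabla F_{P_{t+1}}(\theta_{t+1})}\Delta\le0$. Since $F_{P_{t+1}}=(1-\alpha)F_{P_t}+\alpha F_{Q_t}$, it follows that
\[
\ip{\nabla F_{Q_t}(\theta_{t+1})}\Delta\le-(1/\alpha-1)\gamma|\Delta|^2 .
\]
For $\theta^s=\theta_t+s\Delta$ with $s\in[0,1]$, strong convexity of $F_{Q_t}$ then yields
\[
\ip{\nabla F_{Q_t}(\theta^s)}\Delta\le-(1/\alpha-s)\gamma|\Delta|^2 .
\]
By \eqref{eq:long},
\[
\|Q_t-\Pi_{\theta^s}\|\le\eps+S\|P_t-\Pi_{\theta_t}\|+\|\Pi_{\theta_t}-\Pi_{\theta^s}\|\le\eps+\frac{Sr}{1-S}+\frac{sL\alpha v}{1-S}.
\]
As $\kappa Sr/(1-S)=mx$, inequality \eqref{eq:erm} gives
\[
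\frac1\gamma|\nabla\Phi(\theta^s)-\nabla F_{Q_t}(\theta^s)|\le\frac\omega\gamma+\kappa\eps+mx+\frac{s\kappa L\alpha v}{1-S}.
\]
Integrate $\ip{\nabla\Phi(\theta^s)}\Delta$ over $s$, and use $|\Delta|=\alpha v$ and $\alpha\le a$. The result is
\begin{equation}\label{eq:pot}
\frac{\Phi(\theta_{t+1})-\Phi(\theta_t)}\gamma\le\alpha\Big(-(1-h)v^2+mxv+\big(\kappa\eps+\tfrac\omega\gamma\big)v\Big).
\end{equation}

\emph{Step 3: the sum.} Add $\frac{1-h}{2(1-S)}$ times \eqref{eq:kin} to \eqref{eq:pot}. After division by $\alpha$, the terms without $\eps$ and $\omega$ are
\[
-\frac{1-h}2(x^2+v^2)+mxv\le-\frac\sigma2(x^2+v^2).
\]
The remaining terms are at most $(\kappa\eps+\omega/\gamma+2\eps/L)v+2\eps^2/L^2$. By Young's inequality this is at most $\frac\sigma4v^2+C(\eps^2+\omega^2)$.\qed

\subsection{Proof of Theorem~\ref{th:onesided}}
Lemma~\ref{lem:excess} with $\eps_t=0$ gives $M_t\le M_0e^{-\mu\tau_t}$. The left side of \eqref{eq:onesided} equals $1$ at $a=0$ and has derivative $\rho-1+\kappa LS/(1-S)$ there, which proves the last claim. Compactness enters only through the existence of the fixed point and a bound on $M_0$ that is uniform in $P_0$.\qed

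\subsection{Proof of Theorem~\ref{th:main}}\label{app:main}
Summing Lemma~\ref{lem:energy} with $\eps_t=\omega=0$ gives
\[
\frac\sigma2\sum_ta_tx_t^2\le\frac{\osc\Phi}\gamma+\frac{x_0^2}{2(1-S)},
\]
which is the inequality in (i). For later use, we prove all other claims for runs with errors $\eps_t=\eps_0e^{-\mu_0\tau_t}$, where $\eps_0\ge0$ and $\mu_0>0$.

\emph{Part (i).} We have $\eps_t^2-\eps_{t+1}^2\ge ca_t\eps_t^2$. For a large constant $A$, the sequence $\tilde E_t=E_t+A\eps_t^2$ therefore satisfies
\begin{equation}\label{eq:descent}
\tilde E_{t+1}\le\tilde E_t-ca_tg_t^2,\qquad g_t=(x_t^2+v_t^2+\eps_t^2)^{1/2}.
\end{equation}
It is bounded below, so $\sum a_tg_t^2<\infty$. By \eqref{eq:kin}, the upward increments of $x_t^2$ are summable, so $x_t$ converges. Its limit is zero because $\sum a_tx_t^2<\infty=\sum a_t$. Thus $r_t\to0$, and by continuity all limit points are fixed points.

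\emph{Part (ii).} By \eqref{eq:long} it suffices to show that $\theta_t$ converges. Suppose first that $\Phi$ has exponent $\vartheta$ at a limit point $\theta_c$. Then $R_t=\tilde E_t-\Phi(\theta_c)/\gamma$ decreases to zero. Since $-\nabla F_{P_t}(\theta_t)\in N_\Theta(\theta_t)$, Lemma~\ref{lem:basic} gives
\[
\dist\big(-V(\theta_t),N_\Theta(\theta_t)\big)\le\beta\|P_t-\Pi_{\theta_t}\|\le Cx_t .
\]
The sequences $x_t$ and $\eps_t$ are bounded, and $2\vartheta\ge1$. So $R_t^\vartheta\le Cg_t$ whenever $\theta_t$ lies in a suitable ball of radius $\delta$ around $\theta_c$. For such $t$ with $R_t>0$, concavity and \eqref{eq:descent} give
\[
R_t^{1-\vartheta}-R_{t+1}^{1-\vartheta}\ge(1-\vartheta)R_t^{-\vartheta}\,ca_tg_t^2\ge c'a_tg_t\ge c'|\theta_{t+1}-\theta_t| .
\]
If $R_t=0$, then $g_t=0$ and the outer inequality is trivial. Choose $t_0$ with $|\theta_{t_0}-\theta_c|+R_{t_0}^{1-\vartheta}/c'<\delta$. By induction the run stays in the ball from then on and has finite length. Hence $\theta_t\to\theta_c$, and $|\theta_t-\theta_c|\le R_t^{1-\vartheta}/c'$ for $t\ge t_0$.

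For the other two cases, note that $|\theta_{t+1}-\theta_t|^2\le a_tv_t^2\to0$. The set of limit points of $(\theta_t)$ is therefore connected. If it is countable, it is a single point. If $d=1$ and it were an interval of positive length, $V$ would vanish inside it. Then $\Phi$ would be constant near its midpoint and have exponent $\frac12$ there. The first case would give convergence, a contradiction.

\emph{Part (iii).} For $\vartheta=\frac12$ we have $R_t\le Cg_t^2$ for $t\ge t_0$. By \eqref{eq:descent}, $R_{t+1}\le e^{-2\mu a_t}R_t$ for some $\mu>0$. So $|\theta_t-\theta_c|=O(e^{-\mu\tau_t})$, and \eqref{eq:track} with \eqref{eq:rec} gives the bound for $P_t$.\qed

\subsection{Proof of Theorem~\ref{th:sampled}}
Let $a_t$ be the greedy or the non-greedy rate. With $D_t=D(\theta_t,P_t)$, define
\[
\bar P_0=P_0,\qquad\bar P_{t+1}=(1-a_t)\bar P_t+a_tD_t,\qquad\bar\theta_t=G(\bar P_t),\qquad U_t=P_t-\bar P_t .
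\]
By \eqref{eq:erm}, $(\bar\theta_t,\bar P_t)$ is a run with errors $(\kappa L+S)\|U_t\|$. Its parameter, sample and residual differ from those of the sampled run by at most $C\|U_t\|$.

For $\delta\le1$, partition $\cZ$ into at most $C\delta^{-k}$ cells $A$ of diameter at most $\delta$. Moving the mass of each cell to one of its points shows that
\begin{equation}\label{eq:cells}
\|U_t\|\le2\delta+\operatorname{diam}(\cZ)\sum_A|U_t(A)| .
\end{equation}

\emph{Part (i).} Here $(n+t)U_t(A)=\sum_{s<t}(\mathbf 1_A(z_s)-D_s(A))$ is a martingale with increments bounded by one. By the Azuma--Hoeffding inequality, $|U_t(A)|>t^{-1/3}$ has probability at most $2\exp(-t^{1/3}/2)$. Take $\delta=t^{-1/(3k+3)}$ in \eqref{eq:cells}. A union bound and the Borel--Cantelli lemma give $\|U_t\|=O(t^{-1/(3k+3)})$ almost surely.

Since $\tau_t=\log t+O(1)$, the errors are almost surely bounded by $\eps_0e^{-\mu_0\tau_t}$, with a finite random $\eps_0$. Choose $a$ satisfying \eqref{eq:onesided} or \eqref{eq:main}, respectively, and discard the finitely many rounds with $a_t>a$. Lemma~\ref{lem:excess} with \eqref{eq:rec}, or Section~\ref{app:main}, now applies to each such path.

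\emph{Part (ii).} Let $z_t^-$ be the removed point, whose conditional law is $P_t$. Then
\[
U_{t+1}(A)=(1-\tfrac1n)U_t(A)+\tfrac1n\xi_t(A),\qquad\xi_t(A)=\mathbf 1_A(z_t)-\mathbf 1_A(z_t^-)-D_t(A)+P_t(A).
\]
The $\xi_t(A)$ are martingale differences with $\E\sum_A\xi_t(A)^2\le2$. By induction, $\E\sum_AU_t(A)^2\le2/n$. Cauchy--Schwarz and \eqref{eq:cells} with $\delta=n^{-1/(k+2)}$ give
\[
\E\|U_t\|^2\le C(\delta^2+\delta^{-k}/n)\le Cn^{-2/(k+2)}.
\]
The first bound follows by taking expectations in Lemma~\ref{lem:excess} and iterating. The second follows by taking expectations in Lemma~\ref{lem:energy} and summing over $t<T$. In both cases $M_t$ and $E_t$ are uniformly bounded by compactness.\qed

\subsection{Proof of Theorem~\ref{th:sharp}}
Let $\cZ=\{-1,0,1\}$ and $\Theta=[-2\kappa,2\kappa]$. Describe $P$ by $u=P(1)-\frac13$ and $w=P(-1)-\frac13$. Then $\|P-P'\|=|u-u'|+|w-w'|$. For $b,b'\in[-1,1]$, put $g(1)=b$, $g(0)=0$, $g(-1)=b'$ and
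\[
\ell(z,\theta)=\tfrac12\theta^2-\kappa\theta\big(g(z)-\tfrac{b+b'}3\big).
\]
This loss satisfies the assumptions with $\gamma=1$ and $\beta=\kappa$, and $G(P)=\kappa(bu+b'w)$.

Write $[y]_\eta$ for $y$ clipped to $[-\eta,\eta]$, and fix $\eta=(1-S)/6$. Let $D(\theta,P)$ have the coordinates
\[
\big([L\theta]_\eta,\ [S(u+w)]_{1/6}\big).
\]
This is a probability measure, and $D$ has the constants $L$ and $S$. The long-run sample has the coordinates $[L\theta]_\eta\,(1,\frac S{1-S})$. So the fixed points are the solutions of
\begin{equation}\label{eq:fp}
L\theta=s_0[L\theta]_\eta,\qquad s_0=\kappa L\Big(b+\frac{b'S}{1-S}\Big).
\end{equation}

\emph{Part (i).} Take $b'=-1$ and choose $b\in(0,1]$ with
\[
2-S<\kappa Lb<1+\frac{\kappa LS}{1-S}.
\]
The interval is nonempty because $m>1$, and $b\le1$ is possible because $\kappa L>2-S$. Then $s_0<1$, so $u=w=\theta=0$ is the only fixed point. Near it, $y=(u,w)$ evolves by $y_{t+1}=(I+a_tJ)y_t$, where
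\[
J=\begin{pmatrix}\kappa Lb-1&-\kappa L\\S&S-1\end{pmatrix},\qquad\operatorname{tr}J=\kappa Lb-2+S>0,\qquad\det J=(1-S)(1-s_0)>0 .
\]
Both eigenvalues of $J$ have positive real part. By Lyapunov's theorem there is an inner product in which $\ip{Jy}y\ge0$ for all $y$. In its norm, $y_t$ cannot decrease while it is near zero. Nor can the run hit zero, since
\[
\|P_{t+1}-P_c\|\ge\big(1-a_t(1+\kappa L+S)\big)\|P_t-P_c\|>0 .
\]
So the run does not converge to the fixed point, and by Lemma~\ref{lem:basic} the sequence $\theta_t$ does not converge. If $S=L>(1+\sqrt\kappa)^{-1}$ and $\sqrt\kappa\ge1+\sqrt2$, then $m>1$ and $\kappa L+S>(1+\kappa)/(1+\sqrt\kappa)\ge2$.

\emph{Part (ii).} Take $b=-1$ and $b'=0$. Then $\theta_{t+1}=(1-a)\theta_t-a\kappa[L\theta_t]_\eta$. Failure of \eqref{eq:main} means $a\kappa L\ge2-a$. Start from $u=-a\eta/(2-a)$ and $w=0$. Then $L\theta_0\ge\eta$, and $\theta_{t+1}=-\theta_t$ for all $t$.

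\emph{Part (iii).} Take $b=\rho/(\kappa L)$ and $b'=1$. At the fixed point $\theta_c=0$, the left side of Condition~\ref{cond:one} is $\kappa b[L\theta]_\eta\,\theta\le\rho\theta^2$. But $s_0\ge1$, so $\theta=s_0\eta/L$ also solves \eqref{eq:fp}.\qed

\subsection{Proof of Theorem~\ref{th:necessary}}
We let the sample record the model's momentum, and we use this momentum to drive the model around a circle.

\emph{Step 1: the circle.} Suppose that $V$ is not conservative. Then its circulation around some circle $\Gamma$ in the interior of $\Theta$ is nonzero. Otherwise every mollification of $V$ would have zero circulation around all small circles, and hence a symmetric Jacobian. These mollifications would be gradients on convex sets exhausting the interior, and so would their limit $V$.

Orient $\Gamma$ so that $\ip Ve$ has negative mean, where $e$ is the unit tangent. There is a smooth function $\psi>0$ on $\Gamma$ whose derivative in arc length satisfies
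\begin{equation}\label{eq:psi}
\tfrac12(\psi^2)'+\ip Ve<0 .
\end{equation}
To obtain $\psi^2/2$, approximate the centered version of $-\ip Ve$ uniformly by a smooth function of mean zero, integrate, and add a large constant. If $V$ is conservative, take any circle in the interior and $\psi=1$.

Let $N$ be a closed tube of small radius $\delta$ around $\Gamma$, and let $\pi$ be the nearest-point projection onto $\Gamma$. Let $W$ be a smooth, compactly supported field on $\R^d$ with
\[
W(\theta)=\psi(\pi\theta)\,e(\pi\theta)-(\theta-\pi\theta)\qquad(\theta\in N).
\]
The two terms are orthogonal, so $W\ne0$ on $N$. Write $W'$ for the Jacobian. On $\Gamma$, the function $\ip{W'W+V}W$ equals $\psi$ times the left side of \eqref{eq:psi}. In the non-conservative case we choose $\delta$ so small that it is negative on all of $N$.

\emph{Step 2: the target motion.} For small $\nu>0$ and any $\alpha\in(0,1]$, consider the map
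\begin{equation}\label{eq:target}
\theta^+=\theta+\alpha\nu W(\theta),\qquad p^+=(1-\alpha)p+\alpha\nu W(\theta).
\end{equation}
If $\theta\in N$, $\nu\le1$ and $\nu\max\psi^2\le\delta^2$, then
\[
|\theta^+-\pi\theta|^2\le(1-\alpha\nu)^2\delta^2+\alpha^2\nu^2\max\psi^2\le\delta^2,
\]
so $\theta^+\in N$. Put $p^*=\nu W-\nu^2W'W$. By Taylor expansion there is $C_1$, depending only on $W$, with
\[
\big|p^*(\theta^+)-(1-\alpha)p^*(\theta)-\alpha\nu W(\theta)\big|\le C_1\alpha\nu^3 .
\]
Hence $\mathcal I=\{(\theta,p):\theta\in N,\ |p-p^*(\theta)|\le C_1\nu^3\}$ is invariant under \eqref{eq:target} for every $\alpha$.

Put $B=\nu W+\nu^2V$. Uniformly on $\mathcal I$,
\[
\frac{|B(\theta)|^2}{|p|^2}=1+2\nu\,\frac{\ip{W'W+V}W}{|W|^2}+O(\nu^2).
\]
The ratio tends to one as $\nu\to0$. In the non-conservative case it is at most $1-c\nu$ for small $\nu$. In either case we can fix $\nu$ and $m_1\in(0,m_0)$ such that $|p|$ is bounded away from zero on $\mathcal I$ and
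\begin{equation}\label{eq:sat}
|B(\theta)|\le m_1|p|\qquad\text{on }\mathcal I .
\end{equation}

\emph{Step 3: the learner.} Data points are pairs $z=(z^1,z^2)\in\R^d\times\R^d$, and the loss is $|\theta-z^1|^2/(2\nu^2)$. Thus $\kappa=1$. For a large $K$, put $p(\theta,P)=\theta-\E_Pz^2/K$. Let $Y(\theta,P)$ be the projection of $B(\theta)$ onto the ball of radius $m_1|p(\theta,P)|$ around the origin. Let $D(\theta,P)$ be the point mass at
\[
\big(\theta-\nu^2V(\theta)+Y(\theta,P),\ K\theta\big).
\]
These points form a bounded set, and we take $\cZ$ to be a large ball.

The projection is $1$-Lipschitz in the projected vector and in the radius. So $D$ has the constants $S=m_1/K$ and $L=K+C_2$, with $C_2$ independent of $K$. The momentum index tends to $m_1$ as $K\to\infty$, and we fix $K$ with $S<1<L$ and $m<m_0$. The point mass at $(\theta-\nu^2V(\theta),K\theta)$ has $p=0$ and thus $Y=0$. It is therefore $\Pi_\theta$, and the drift is $V$.

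Choose $\theta_0\in\Gamma$ and let $P_0$ be the point mass at $\big(\theta_0,K(\theta_0-p^*(\theta_0))\big)$. Put $p_t=p(\theta_t,P_t)$. We claim that $(\theta_t,p_t)\in\mathcal I$ and $\theta_t=\E_{P_t}z^1$ for all $t$. This holds for $t=0$. If it holds for $t$, then $Y=B(\theta_t)$ by \eqref{eq:sat}, and so
\[
\E_{P_{t+1}}z^1=\theta_t+a_t\nu W(\theta_t)\in N .
\]
This point lies in $\Theta$ and hence equals $\theta_{t+1}$. Moreover,
\[
p_{t+1}=\theta_{t+1}-(1-a_t)(\theta_t-p_t)-a_t\theta_t=(1-a_t)p_t+a_t\nu W(\theta_t).
\]
The step is thus \eqref{eq:target}, which proves the claim. Comparing the means of $z^2$ gives $r_t\ge K|p_t|$, and this is bounded away from zero.

Finally, change the unit of the data by multiplying all points by $S/L$. This multiplies $L$ and the residuals by $S/L$ and divides $\beta$ by it. The parameters $\theta_t$, the drift, $S$ and $m$ are unchanged, and now $L=S$.\qed

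\subsection{Proofs of the corollaries}
Corollary~\ref{cor:scalar} is the case $d=1$ of Theorems~\ref{th:main} and~\ref{th:sampled}.

For Corollary~\ref{cor:gibbs}, consider laws $Q_s\propto e^{sf}Q_0$. Their speed in total variation is $\frac12\E_{Q_s}|f-\E_{Q_s}f|\le\frac14\osc f$. Changing $(\theta,P)$ to $(\theta',P')$ changes the exponent in Example~\ref{ex:gibbs} by a function $f$ with
\[
\osc f\le|\lambda|\beta|\theta-\theta'|+4S\|P-P'\| .
\]
So $D$ has the constants $L=|\lambda|\beta/4$ and $S$, and the stated inequality is $m<1$. In Corollary~\ref{cor:amend}, the bound on the rows makes $D(\theta,\cdot)$ an $S$-contraction, since it acts on each pool point separately.

In both examples $D$ is analytic, and its derivative in $P$ has norm at most $S<1$. By the implicit function theorem, $\Pi_\theta$ is analytic in $\theta$, and so are the potentials of Section~\ref{sec:examples}. They therefore have {\L}ojasiewicz exponents. Theorem~\ref{th:main} applies to both examples, and Theorem~\ref{th:sampled} applies to Example~\ref{ex:gibbs}.\qed

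\end{document}
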